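# Simultaneously stable Galerkin discretization of weakly coercive problems with applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a finite or countable family of weakly coercive problems on a separable, infinite-dimensional Hilbert space has a common convergent Galerkin discretization. For complex scalars it always does. For real scalars there is exactly one obstruction: forms that are skew-symmetric up to a compact term carry a parity, and these parities must agree. When there is no obstruction, any dense sequence of spaces can be made stable for the whole family by enlarging each space from dimension $n$ to at most $2n+1$. For $m$ complex or real symmetric forms, dimension $2n$ gives Céa's error estimate up to a factor $O(m^2)$. In the real symmetric case the accompanying inf-sup bound is sharp up to an absolute constant. For finitely many forms, none of them skew-symmetric up to a compact term in the real case, we construct one orthonormal basis whose sufficiently large sections are all uniformly stable for every form. The results identify the splittings for which optimization-based additive decomposition has a stable Galerkin realization.

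**Keywords:** Galerkin method, inf-sup condition, weakly coercive problems, additive decomposition, finite sections, mod 2 index.

## 1. Introduction

We study when several weakly coercive problems, posed on the same Hilbert space, can be approximated stably by a single sequence of Galerkin spaces. We give a necessary and sufficient condition. When it holds, suitable spaces can be obtained from arbitrary given ones by roughly doubling the number of unknowns, regardless of the number of problems.

The question comes from the additive decomposition framework of Bochev and Ridzal [1]. They split a form as $B=B_1+B_2$ and solve the discrete problem for $B$ through repeated solves with the discrete versions of $B_1$ and $B_2$. This requires one discretization that is stable for all three forms. The proof of [1, Lemma 3] asserts that stability for $B$ passes to the summands. Their Oseen example does not need this assertion, because its three forms share one saddle-point structure. In general the assertion is false, as we show in Section 2. The scope of the framework therefore depends on whether a common stable discretization exists at all.

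We answer this question with three results.

First, we bound the cost of stabilization (Theorem 1). For $m$ complex or real symmetric forms, it suffices to add as many functions to a given space as the worst single form has spurious modes on it. Fewer cannot suffice. After doubling, each Galerkin error is at most $Cm^2M/\gamma$ times the best approximation error. Here $M$ and $\gamma$ are the continuity and inf-sup constants of the *continuous* problem, and $C$ is absolute. For general real forms, at most one spurious mode per form survives.

Second, we identify when that last mode can be removed (Theorem 2). The only obstruction is a mod 2 index. It occurs for a pair of classical singular integral operators.

Third, we construct a common hierarchical basis for any finite family (Theorem 3). In the real case no form may be skew-symmetric up to a compact term, and this restriction is necessary. The basis matches the approximation power of any prescribed orthonormal basis with a bounded factor more unknowns.

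For a single operator the qualitative theory is classical. Markus [2] showed that an invertible operator admits some convergent Galerkin sequence; see also [3]. Convergence for *every* dense sequence characterizes compact perturbations of coercive operators [2, 4, 5]. It can fail even for the boundary integral equations of potential theory [4]. The classical existence theorem treats one operator at a time and does not relate the size of the stable spaces to a prescribed approximation.

Quantitative constructions use additional structure or leave the Galerkin setting. Supremizer enrichment [6] relies on a saddle-point form. Optimal test spaces [7] differ from the trial space and depend on the form. The double greedy method [8] serves a family of forms through a test space larger than the trial space. Common complements of subspaces [9] concern the related problem in which the test space is unconstrained. Here the trial and test spaces coincide and must contain a given space.

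Our proofs build on several earlier ideas. Bounding a Schur complement by maximizing a determinant is the maximal volume principle [10]. Maximizing a product of polynomials to keep every factor away from zero is the method used for plank problems in [11, 12, 13]. The parity is the index of Atiyah and Singer [14]. Essential numerical ranges have been used to construct bases with prescribed properties, for instance in [15].

Section 2 fixes notation. Section 3 constructs the enrichment, Section 4 characterizes the families with a common Galerkin sequence, and Section 5 constructs the common basis. Section 6 returns to additive decomposition.

## 2. Abstract setting

Let $U$ be a separable Hilbert space over $\mathbb R$ or $\mathbb C$. It is infinite-dimensional, except possibly in Section 3. We write a continuous bilinear or sesquilinear form as $B(u,v)=(Au,v)$. The form is *weakly coercive* if $A$ is invertible, and we then set
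$$M=\|A\|,\qquad \gamma=\|A^{-1}\|^{-1}.$$
Quantities belonging to a form $B_i$ carry the index $i$.

For a closed subspace $F$, let $P_F$ be the orthogonal projection and let $A_F=P_FA|_F$. When $F$ is finite-dimensional, we list the singular values of $A_F$ in increasing order as $\sigma_1(A_F)\le\sigma_2(A_F)\le\cdots$. We put $\sigma_0=0$, and $\sigma_l=\infty$ for $l>\dim F$. Thus $\sigma_1(A_F)$ is the discrete inf-sup constant. For any bounded operator $X$, let $s_q(X)$ be its distance to the operators of rank less than $q$.

When $A_F$ is invertible, define
$$R(F)=A_F^{-1}P_F,\qquad S(F)=A-AR(F)A. \tag{1}$$
Otherwise put $\|S(F)\|=\infty$. Both $S$ and $S^*$ vanish on $F$, and on $F^\perp$ the operator $S$ is the Schur complement of $A_F$.

The Galerkin approximation of $u$ is $u_F=RAu$. The identities $u-u_F=A^{-1}Su$ and $R=A^{-1}-A^{-1}SA^{-1}$ give
$$\|u-u_F\|\le\frac{\|S(F)\|}{\gamma}\operatorname{dist}(u,F),\qquad
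\sigma_q(A_F)\ge\frac{\gamma^2}{\gamma+s_q(S(F))}. \tag{2}$$
So a bound for $S(F)$ yields both accuracy and stability.

We use the standard identities of block elimination. Let $A_F$ be invertible, and let $Z$ be an injective linear map from a finite-dimensional Hilbert space into $F^\perp$. Put $F^+=F\oplus\operatorname{ran}Z$. Then $A_{F^+}$ is invertible exactly when $Z^*SZ$ is, and in that case
$$S(F^+)=S-SZ(Z^*SZ)^{-1}Z^*S. \tag{3}$$
For finite-dimensional $G\subset F^\perp$ and $G'\subset F$, the formulas of Schur and Jacobi read
$$\det A_{F\oplus G}=\det A_F\,\det S_G,\qquad
\det A_{F\ominus G'}=\det A_F\,\det R_{G'}. \tag{4}$$

A sequence of finite-dimensional spaces $F^j$ is *dense* if $\operatorname{dist}(u,F^j)\to0$ for every $u$. It is *stable* for $B$ if $\liminf_j\sigma_1(A_{F^j})>0$.

Suppose that $F^j$ is dense, $x_j\in F^j$ is bounded, and $X_{F^j}x_j\to0$. Then every weak cluster point of $x_j$ lies in $\ker X$. It follows that two invertible operators with compact difference have the same stable dense sequences.

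**Remark 1.** *Stability does not pass to summands. Let $U=\{u\in H^1(0,1):u(0)=0\}$ with norm $\|u'\|_{L^2}$, and let*
$$B(u,v)=2\int_0^1u'v',\qquad B_1(u,v)=\int_0^1\operatorname{sign}(x-\tfrac12)\,u'v',\qquad B_2=B-B_1.$$
*All three forms are weakly coercive, and every subspace is stable for $B$. Take linear elements on a uniform mesh with an odd number of cells. The function whose derivative is the indicator of the middle cell lies in the kernel of the discrete $B_1$. Hence inequality (21) of [1] fails.*

A given space cannot be repaired with fewer functions than it has spurious modes. If $F\supset E$ and $\dim F=\dim E+k$, then
$$\sigma_1(A_F)\le\sigma_{k+1}(A_E). \tag{5}$$
Indeed, for $k<\dim E$, the span of the first $k+1$ right singular vectors of $A_E$ contains a unit vector $x$ with $Ax\perp F\ominus E$. The next section proves a converse of (5) for many forms at once.

## 3. Optimization-based enrichment

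Fix weakly coercive forms $B_1,\dots,B_m$, a subspace $E$ of dimension $n$, and an integer $k\ge0$ with $n+k<\dim U$. Assume that $\sigma_{k+1}(A_{i,E})>0$ for every $i$, and put
$$\Lambda_i=M_i\left(1+\frac{M_i}{\sigma_{k+1}(A_{i,E})}\right). \tag{6}$$
For $k\ge n$ the assumption is automatic and $\Lambda_i=M_i$. Fix also weights $w_i>0$ with sum one, and let $w_*=\min_iw_i$. The main case is $w_i=1/m$.

Call $F$ *admissible* if $F\supset E$ and $\dim F=n+k$. We seek an admissible space that maximizes
$$\Phi(F)=\sum_{i=1}^m w_i\log|\det A_{i,F}|. \tag{7}$$
An approximate local maximum is enough. Call an admissible $F$ *locally optimal* if $\Phi(F)>-\infty$ and
$$\Phi(\tilde F)\le\Phi(F)+w_*$$
for every admissible $\tilde F$ with $\dim(F\cap\tilde F)\ge\dim F-2$.

The function $\Phi$ is bounded above. Starting from any admissible space where it is finite, we therefore reach a locally optimal space after finitely many exchanges of at most two functions.

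### 3.1. Exchange estimates

The first lemma shows that a space that is locally optimal for the sum (7) is nearly so for each of its terms.

**Lemma 1.** *Let $F$ be locally optimal and $q\in\{1,2\}$. If $\tilde F$ is admissible and $\dim(F\cap\tilde F)\ge\dim F-q$, then*
$$|\det A_{i,\tilde F}|\le(e^3w_i^{-2})^q\,|\det A_{i,F}|\qquad\text{for every } i.$$

*Proof.* Let $F_0=F\cap\tilde F$ have codimension $r$ in $F$. We may assume $1\le r\le q$. Choose orthonormal bases $y_1,\dots,y_r$ of $F\ominus F_0$ and $\tilde y_1,\dots,\tilde y_r$ of $\tilde F\ominus F_0$.

For real $s$, the vectors $sy_l+\tilde y_l$ are independent. Together with $F_0$ they span an admissible space $F(s)$, and $\Phi(F(s))\le\Phi(F)+w_*$. Let $\Delta(s)$ be their Gram determinant, and set
$$p_i(s)=\Delta(s)\det A_{i,F(s)}/\det A_{i,F}.$$
The numerator is the determinant of the stiffness matrix of $B_i$ in the basis formed by these vectors and an orthonormal basis of $F_0$. Hence $p_i$ is a monic polynomial of degree $2r$, and $p_i(0)$ is the ratio to be estimated.

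We have $\|sy_l+\tilde y_l\|^2=|s-\mu_l|^2$ for some $\mu_l\in\mathbb C$ with $|\mu_l|=1$. Hadamard's inequality gives
$$\sum_iw_i\log|p_i(s)|\le w_*+2\sum_{l=1}^r\log|s-\mu_l|,\qquad s\in\mathbb R. \tag{8}$$

Fix $\rho>0$. Write $\lambda\in\mathbb C$ as $\rho(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$, and put $g(\lambda)=\log|\zeta|$. Jensen's formula gives
$$\frac1\pi\int_0^\pi\log|\rho\cos\vartheta-\lambda|\,d\vartheta=\log\frac\rho2+g(\lambda).$$
Since $\sinh g\le|\lambda|/\rho\le\cosh g$, we also have $0\le g(\lambda)\le|\lambda|/\rho\le e^{g(\lambda)}$.

Average (8) over $s=\rho\cos\vartheta$. The terms $2r\log(\rho/2)$ cancel, leaving
$$\sum_iw_i\sum_{p_i(\lambda)=0}g(\lambda)\le w_*+\frac{2r}\rho,$$
with roots counted by multiplicity. Keep only one index $i$ on the left and take $\rho=1/w_i$. The product of the moduli of the roots of $p_i$ is then at most $w_i^{-2r}e^{2r+1}$. This proves the lemma. $\square$

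The next lemma will allow us to remove functions from an oversized space without losing too much of the determinant. We omit the index $i$.

**Lemma 2.** *Let $F^+\supset E$ have dimension $n+k+q$, and let $A_{F^+}$ be invertible. Then the compression $X$ of $R(F^+)$ to $F^+\ominus E$ satisfies $s_q(X)\ge1/\Lambda$.*

*Proof.* Let $E_0\subset E$ be spanned by the right singular vectors of $A_E$ with indices greater than $k$. The space
$$N=\{x\in E_0\oplus(F^+\ominus E):P_EAx=0\}$$
has dimension at least $q$.

Write $x\in N$ as $x_0+x_1$ according to this direct sum. From $A_Ex_0=-P_EAx_1$ we obtain $\|x_0\|\le M\|x_1\|/\sigma_{k+1}(A_E)$. The vector $y=A_{F^+}x$ lies in $F^+\ominus E$ and satisfies $Xy=x_1$. Therefore
$$\|y\|\le M\|x\|\le\Lambda\|Xy\|.$$
These vectors $y$ fill a space of dimension at least $q$. $\square$

It remains to compare operator norms with principal minors. Define
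$$\eta(X)=\sup_{\|z\|=1}|(Xz,z)|,\qquad \delta(X)=\sup_{\dim G=2}|\det X_G|^{1/2},$$
where an empty supremum is zero. For complex scalars, or for symmetric $X$, we have $\|X\|\le2\eta(X)$. A real skew-symmetric operator has $\eta=0$, so the general real case requires minors of order two.

**Lemma 3.** *Every bounded operator $X$ on a real Hilbert space satisfies*
$$\|X\|\le2\eta(X)+\delta(X),\qquad s_2(X)\le48\,\delta(X).$$

*Proof.* Split $X=H+J$ into symmetric and skew parts. Then $\|H\|=\eta$. On every plane $G$ we have $\det X_G=\det H_G+\det J_G$. Hence $\|J\|^2\le\delta^2+\eta^2$, which gives the first inequality. It also gives the second when $\eta\le\delta$.

If $\eta>\delta$, then $\|X\|<3\eta$. Choose a unit vector $z$ such that $h=(Xz,z)$ satisfies $|h|>\max\{\delta,\|X\|/3\}$. Define the rank-one modification
$$X'v=Xv-h^{-1}(Xv,z)Xz.$$
For a unit vector $v$,
$$|h(X'v,v)|=|(Xz,z)(Xv,v)-(Xv,z)(Xz,v)|\le\delta^2,$$
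so $\eta(X')\le\delta$.

On $Y=\{v:(Xv,z)=0\}$ the operators $X'$ and $X$ agree. The first inequality therefore gives $\|X'_Y\|\le3\delta$. The map $\pi v=v-h^{-1}(Xv,z)z$ takes values in $Y$ and has norm at most $4$. Since $X'z=X'^*z=0$, we have $(X'u,v)=(X'\pi u,\pi v)$. Thus $\|X'\|\le48\delta$. $\square$

### 3.2. Simultaneous stability

For real scalars, let $\tau_i$ be the distance from $(A_i+A_i^*)/2$ to the compact operators.

**Theorem 1.** *Let $B_i$, $E$, $k$ and $w_i$ be as fixed at the start of this section. There are spaces $E\subset F\subset F'$, with $\dim F=n+k$ and $\dim F'=n+k+1$, such that the following hold for every $i$ with an absolute constant $C$.*

*(a) If the scalars are complex, or if $B_i$ is symmetric, then*
$$\|S_i(F)\|\le Cw_i^{-2}\Lambda_i.$$

*For real scalars and arbitrary $B_i$:*

*(b) $\sigma_2(A_{i,F})\ge w_i^2\gamma_i^2/(C\Lambda_i)$.*

*(c) If $\tau_i>0$, then $\|S_i(F)\|\le Cw_i^{-4}\Lambda_i^2/\tau_i$.*

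*(d) $\min\{\|S_i(F)\|,\|S_i(F')\|\}\le Cm^2w_i^{-2}\Lambda_i$.*

*Proof.* Suppose first that $\Phi$ is finite somewhere, and let $F$ be locally optimal. Fix $i$, omit it from the notation, and regard $S=S(F)$ as an operator on $F^\perp$. Take $q=1$ for (a) and $q=2$ for the other statements.

Let $G\subset F^\perp$ have dimension $q$ and $\det S_G\ne0$. Put $F^+=F\oplus G$, and let $X$ be as in Lemma 2. There is a $q$-dimensional space $G'\subset F^+\ominus E$ with
$$|\det X_{G'}|\ge(48\Lambda)^{-q}.$$
This follows from Lemma 2, together with $\|X\|\le2\eta(X)$ for $q=1$ and with Lemma 3 for $q=2$.

The space $\tilde F=F^+\ominus G'$ is admissible, and $F\cap\tilde F$ has codimension at most $q$ in $F$. By (4),
$$\det A_{\tilde F}=\det A_F\,\det S_G\,\det X_{G'}.$$
Lemma 1 now gives
$$|\det S_G|\le\Gamma^q,\qquad \Gamma=48e^3w^{-2}\Lambda. \tag{9}$$
For $q=1$ this yields $\|S\|\le2\Gamma$, which is (a). For $q=2$ it yields $\delta(S)\le\Gamma$ and $s_2(S)\le48\Gamma$. Then (b) follows from (2).

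For (c), take a unit vector $z\in F^\perp$. Let $z'$ be a unit vector orthogonal to $F$, $AF$, $z$ and $Sz$. On their span $G$,
$$\det S_G=(Sz,z)(Az',z').$$
The vectors $z'$ range over the unit sphere of a space of finite codimension, so the supremum of $|(Az',z')|$ is at least $\tau$. Hence $\eta(S)\le\Gamma^2/\tau$. Lemma 3 and the inequality $\tau\le\Lambda$ give (c).

For (d), write
$$S_i=\lambda_i(\cdot,b_i)a_i+N_i,\qquad \|N_i\|\le\Gamma_i':=49\Gamma_i,$$
with $\lambda_i\ge0$ and unit vectors $a_i,b_i\in F^\perp$. Bang's plank theorem [16] implies that, given $p$ unit vectors in a real Hilbert space, some unit vector has inner product of modulus at least $1/p$ with each of them. Choose such a $z\in F^\perp$ for the $2m$ vectors $a_i,b_i$, and put $F'=F\oplus\mathbb Rz$.

If $\lambda_i\le8m^2\Gamma_i'$, the required bound holds on $F$. Otherwise $|(S_iz,z)|\ge\Gamma_i'$. Given unit vectors $u,v\in F^\perp$, subtract multiples of $z$ to obtain $u'\perp b_i$ and $v'\perp a_i$, both of norm at most $3m$. By (3),
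$$(S_i(F')u,v)=(S_i(F')u',v')=(N_iu',v')-\frac{(N_iu',z)(N_iz,v')}{(S_iz,z)}.$$
Thus $\|S_i(F')\|\le18m^2\Gamma_i'$.

Finally, suppose that $\Phi\equiv-\infty$. Replace every $A_i$ by $A_i+\varepsilon I$. On any fixed admissible space, the new objective is finite for all small $\varepsilon>0$, so the preceding argument applies. The quantities $M_i$, $\gamma_i$, $\tau_i$ and all singular values change by at most $\varepsilon$.

By (2), each bound obtained for a Schur complement gives a bound for the corresponding $R$ that is uniform in $\varepsilon$. Removing the shift therefore changes that Schur complement by $O(\varepsilon)$. Taking $\varepsilon$ small and doubling $C$ finishes the proof. $\square$

For $k=n$ and equal weights, (a) and (2) give
$$\|u-u_F\|\le Cm^2\frac{M_i}{\gamma_i}\operatorname{dist}(u,F),\qquad
\sigma_1(A_{i,F})\ge\frac{\gamma_i^2}{Cm^2M_i}. \tag{10}$$
The first inequality is Céa's estimate, up to the factor $Cm^2$, without any coercivity.

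**Remark 2.** *The setting of [1] allows different trial and test spaces. If both have dimension $n$ and each may be enlarged independently by $k$ functions, then (a) holds for all real forms as well. One maximizes (7) over pairs of spaces and exchanges one function in each. In Lemma 1 the normalizing factor $\Delta$ becomes the geometric mean of the two Gram determinants. In Lemma 2, $X$ maps the added test functions to the added trial functions. The factors in (4) are now arbitrary entries $(Sz,z')$ and $(Xy,y')$, so Lemma 3 is not needed.*

### 3.3. Sharpness

The number of added functions is optimal by (5). The inf-sup bound in (10) is also optimal, jointly in $m$ and $M$.

**Proposition 1.** *Let $m\ge2$, $M\ge1$, and let $n$ be odd. There are $m$ symmetric forms on $\mathbb R^{3n}$, with $\gamma_i=1$ and $M_i=M$, and an $n$-dimensional space $E$ such that every $F\supset E$ with $\dim F\le2n$ satisfies*
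$$\min_i\sigma_1(A_{i,F})\le\frac4{m^2M}.$$

*Proof.* Write vectors as $(x,y)$, with $x\in E=\mathbb R^n$ and $y=(y_1,y_2)\in\mathbb R^{2n}$. Let $b(\vartheta)y=y_1\cos\vartheta+y_2\sin\vartheta$. Put $b_i=b(i\pi/m)$ and
$$A_i=\begin{pmatrix}0&b_i\\ b_i^*&M(I-b_i^*b_i)\end{pmatrix}.$$
The eigenvalues of $A_i$ are $1$, $-1$ and $M$.

Let $F=E\oplus G$. If $\dim G<n$, every $A_{i,F}$ is singular. If $\dim G=n$, the determinant of $b(\vartheta)|_G$ takes opposite values at $0$ and $\pi$, so it vanishes somewhere. Hence some $b_i|_G$ has a singular value $\sigma\le\sin(\pi/2m)$.

The corresponding pair of singular vectors spans an invariant plane of $A_{i,F}$, on which its matrix is
$$\begin{pmatrix}0&\sigma\\ \sigma&M(1-\sigma^2)\end{pmatrix}.$$
The smaller singular value of this matrix is at most $\sigma^2/(M(1-\sigma^2))\le\tan^2(\pi/2m)/M\le4/(m^2M)$. $\square$

## 4. Existence of a common Galerkin sequence

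Call a real weakly coercive form *essentially skew* if $A+A^*$ is compact. Its skew part $J=(A-A^*)/2$ is then a Fredholm operator. The *parity* of the form is $\dim\ker J$ modulo $2$; see [14].

**Lemma 4.** *Let $B$ be essentially skew, and let $F^j$ be a dense sequence with $\liminf_j\sigma_2(A_{F^j})>0$. Then $F^j$ is stable for $B$ if and only if $\dim F^j$ has the parity of $B$ for all large $j$.*

*Proof.* Put $N=\ker J$, $\nu=\dim N$ and $J_j=J_{F^j}$. The nonzero singular values of a real skew-symmetric matrix occur in pairs. Hence
$$\sigma_l(J_j)=\sigma_{l+1}(J_j)\quad\text{whenever }\dim F^j-l\text{ is positive and odd}. \tag{11}$$
Testing on $P_{F^j}N$ shows that $\sigma_\nu(J_j)\to0$.

Suppose the sequence is stable for $A$. It is then stable for $J+P_N$, which is invertible and differs from $A$ by a compact operator. Since $P_N$ has rank $\nu$, the numbers $\sigma_{\nu+1}(J_j)$ stay away from zero. By (11), $\dim F^j-\nu$ is eventually even.

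Conversely, suppose that $\dim F^j-\nu$ is eventually even but the sequence is unstable. Along a subsequence there are unit vectors $x_j\in F^j$ with $A_{F^j}x_j\to0$. They converge weakly to zero. Hence $J_jx_j\to0$, and $x_j$ is asymptotically orthogonal to $P_{F^j}N$. It follows that $\sigma_{\nu+1}(J_j)\to0$, and (11) gives $\sigma_{\nu+2}(J_j)\to0$.

The span of the first $\nu+2$ right singular vectors of $J_j$ contains a plane $G^j\perp N$. For any unit vectors $y_j\in G^j$, all weak cluster points lie in $N\cap N^\perp=\{0\}$. Compactness of $A-J$ gives $A_{F^j}y_j\to0$. Thus $\sigma_2(A_{F^j})\to0$ along the subsequence, a contradiction. $\square$

**Theorem 2.** *A finite or countable family of weakly coercive forms on $U$ has a dense sequence that is stable for every member if and only if one of the following holds:*

*(i) the scalars are complex;*

*(ii) the scalars are real and all essentially skew members have the same parity.*

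*In either case, for every dense sequence $E^j$ there is such a sequence with $F^j\supset E^j$ and $\dim F^j\le2\dim E^j+1$. The stability constant may depend on the member.*

*Proof.* Necessity follows from Lemma 4, whose hypothesis holds for every stable dense sequence.

For sufficiency, apply Theorem 1 to $E^j$ and the first $j$ forms, or all of them if there are fewer. Use weights $w_i\ge2^{-i}$. With $n=\dim E^j$, choose $k\in\{n,n+1\}$ so that $n+k$ has the common parity, if there is one. Then $\Lambda_i=M_i$, and for fixed $i$ the bounds are uniform in $j\ge i$.

Stability follows from part (a) for complex forms, and from part (c) for real forms that are not essentially skew. For essentially skew forms it follows from part (b) and Lemma 4. $\square$

**Remark 3.** *The obstruction occurs for splittings allowed in [1]. On real $L^2(0,2\pi)$, consider the Hilbert transform rule*
$$\cos kx\mapsto\sin kx,\qquad \sin kx\mapsto-\cos kx.$$
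*Let $A_1$ follow this rule for $k=1,2,\dots$ and fix the constants. Let $A_2/2$ follow it for $k=\frac12,\frac32,\dots$. Both $A_1$ and $A_2/2$ are orthogonal, so $A_1$, $A_2$ and $A_1+A_2$ are invertible. The parities of $A_1$ and $A_2$ are $1$ and $0$. No dense sequence of real Galerkin spaces is stable for both.*

## 5. A common hierarchical basis

We now ask for more: stability should persist when functions are added one at a time. By Lemma 4 this is impossible for an essentially skew form. Throughout this section we fix finitely many weakly coercive forms and assume, in the real case, that none is essentially skew. Real operators are extended to the complexification of $U$. Constants may now depend on the forms.

### 5.1. Independent control of the forms

Let $\mathcal W\subset\mathbb C^m$ be the joint essential numerical range. It consists of the limits of $\big((A_iz_\nu,z_\nu)\big)_{i=1}^m$ along weakly null sequences of unit vectors. It is nonempty, compact and convex [17].

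If $\operatorname{Re}\sum c_id_i\ge0$ for all $d\in\mathcal W$, the spectral theorem shows that the negative part of $\operatorname{Re}\sum c_iA_i$ is compact. In particular, a linear relation among the $d_i$ and $\bar d_i$ on $\mathcal W$ holds among the $A_i$ and $A_i^*$ modulo compact operators.

Let $W_i$ be the $i$th coordinate projection of $\mathcal W$. Stability of a dense sequence is unaffected by nonzero scalar factors, by adjoints, and by compact perturbations that preserve invertibility. We may therefore assume that each $A_i$ has one of three types.

- *Accretive:* $\operatorname{Re}A_i\ge0$, and $\operatorname{Re}A_i$ is not compact.
- *Hermitian:* $A_i=A_i^*$, and the interval $W_i$ contains points of both signs.
- *Interior:* $0$ is an interior point of $W_i\subset\mathbb C$.

To see this, suppose $0$ is not interior, and rotate $W_i$ into the closed right half-plane. If it then lies on the imaginary axis, rotate it onto the real axis, and onto the nonnegative half-axis if possible. Note that $W_i\neq\{0\}$, since $A_i$ is not compact. Now remove the compact negative part of $\operatorname{Re}A_i$ in the accretive case, or the compact imaginary part in the Hermitian case. The resulting Fredholm operator has the same kernel as its adjoint. Adding the projection onto that kernel restores invertibility.

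In the real case, $W_i$ is symmetric about the real axis and is not contained in the imaginary axis. Only the factors $\pm1$ are needed, and the perturbations are real.

Let $\mathcal I$ index the operators of Hermitian or interior type. By discarding redundant operators, we may assume that for distinct $i,k\in\mathcal I$ the function $d_i$ on $\mathcal W$ is proportional to neither $d_k$ nor $\bar d_k$.

Let $\mathcal W_0$ consist of the relative interior points of $\mathcal W$ at which every $\operatorname{Re}d_i$ is nonzero. This set is dense in $\mathcal W$. On it, $\operatorname{Re}d_i>0$ for each accretive $A_i$.

**Lemma 5.** *There are points $d^1,\dots,d^L\in\mathcal W_0$ and a constant $C_0$ with the following property. Let $\Theta_i$, $i\in\mathcal I$, be contractions on a finite-dimensional complex Hilbert space, with $\Theta_i$ Hermitian whenever $A_i$ has Hermitian type. Then there are Hermitian operators $Y_l$ such that*
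$$I\le Y_l\le C_0I,\qquad \sum_{l=1}^L\frac{Y_l}{d_i^l}=\Theta_i\quad(i\in\mathcal I). \tag{12}$$

*Proof.* If $\mathcal I$ is empty, take any one point and $Y_1=I$. Otherwise consider the vectors $v(d)=(1/d_i)_{i\in\mathcal I}$ for $d\in\mathcal W_0$. They lie in a real vector space $\mathbb V$, with one factor $\mathbb R$ for each Hermitian type and one factor $\mathbb C$ for each interior type. We claim that their nonnegative combinations fill $\mathbb V$.

If not, there is a nonzero $c\in\mathbb V$ with
$$\varphi(d)=\operatorname{Re}\sum_{i\in\mathcal I}\frac{c_i}{d_i}\ge0\qquad\text{on }\mathcal W_0.$$
By continuity, this holds at every relative interior point where the terms with $c_i\neq0$ are finite.

Let $N_i$ be the zero set of $d_i$ in the affine hull of $\mathcal W$. For $i\in\mathcal I$ it meets the relative interior of $\mathcal W$. Its codimension is one for Hermitian type and two for interior type.

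For Hermitian type, no other $N_k$ with $k\in\mathcal I$ contains $N_i$. Near a suitable point of $N_i$, only the term $c_i/d_i$ can be unbounded. It takes both signs, so $c_i=0$.

For interior type, choose a relative interior point $d^0\in N_i$ outside all sets $N_k\ne N_i$ of interior type. Parametrize a plane through $d^0$ transversal to $N_i$ as $d^0+\zeta$, $\zeta\in\mathbb R^2$. For each $k$ with $N_k=N_i$, the function $d_k$ becomes a real-linear bijection $\ell_k:\mathbb R^2\to\mathbb C$.

The limit of $t\varphi(d^0+t\zeta)$ as $t\downarrow0$ is nonnegative and odd in $\zeta$. It therefore vanishes:
$$\sum_{k:\,N_k=N_i}\left(\frac{c_k}{\ell_k(\zeta)}+\frac{\bar c_k}{\overline{\ell_k(\zeta)}}\right)=0\qquad(\zeta\neq0).$$
The linear forms $\ell_k,\bar\ell_k$ are pairwise nonproportional. For $\zeta=(s,1)$, the terms are thus rational functions of $s$ with distinct poles. All these $c_k$ vanish, which proves the claim.

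Choose finitely many points whose vectors $v(d^l)$ positively span $\mathbb V$. The map $y\mapsto\sum y_lv(d^l)$ has a real-linear right inverse. Applying it to the Hermitian real and imaginary parts of the $\Theta_i$ gives uniformly bounded Hermitian solutions of the equations in (12).

Writing $-\sum v(d^l)$ as a nonnegative combination gives a relation $\sum\alpha_lv(d^l)=0$ with all $\alpha_l\ge1$. Adding a fixed large multiple of $\alpha_lI$ to each solution yields the inequalities in (12). $\square$

### 5.2. Extension of a stable space

The next lemma moves a space closer to a prescribed target while keeping all Schur complements bounded.

**Lemma 6.** *There are constants $K_i\ge M_i+1$, $K_*$, $C_1$ and $\rho<1$ with the following property. Let $E$ and $F$ be finite-dimensional, with $\|S_i(F)\|\le K_i$ for all $i$. Then $F$ can be extended, one vector at a time, to a space $F^+$ such that:*

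*(a) $\|S_i\|\le K_*$ on all intermediate spaces;*

*(b) $\|S_i(F^+)\|\le K_i-1$;*

*(c) $\operatorname{dist}(x,F^+)\le\rho\operatorname{dist}(x,F)$ for all $x\in E$;*

*(d) $\dim F^+\le C_1(\dim F+\dim E)$.*

*Proof.* We first treat complex scalars. We will choose $\varepsilon\le1/3$ small and then $K\ge1$ large, and set $K_i=K$ for $i\in\mathcal I$. Put $t=(\varepsilon/K)^{1/2}$. The constants $c,C>0$ and those implicit in $O(\cdot)$ are independent of $\varepsilon$, $K$, $E$ and $F$.

*Construction.* Write $S_i=S_i(F)$, and define $G\perp F$ by
$$F\oplus G=F+E+\sum_i(A_iF+A_i^*F).$$
Let $Q$ be the orthogonal projection onto $(F\oplus G)^\perp$. By (1), $S_iQ=A_iQ$ and $QS_i=QA_i$. Hence
$$S_i=\Sigma_i+O(1),\qquad \Sigma_i=P_GS_iP_G.$$

Apply Lemma 5 on $G$ with $\Theta_i=\Sigma_i^*/K$. Define $V:G^L\to G$ by $V\xi=\sum_lY_l^{1/2}\xi_l$. Let $D_i$ act on the $l$th copy of $G$ as multiplication by $d_i^l$. Then
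$$VD_i^{-1}V^*=\Sigma_i^*/K\quad(i\in\mathcal I),\qquad \|V^*x\|\ge\|x\|\quad(x\in G). \tag{13}$$

Fix an orthonormal basis of $G$ and use it in each copy. Choose a map $T:G^L\to U$ such that $\|T\|\le2$, the range of $T$ is orthogonal to $F\oplus G$ and to its images under all $A_i,A_i^*$, and
$$T^*A_iT=D_i+O(\varepsilon)\qquad\text{for all }i.$$
To obtain $T$, select its columns successively as unit vectors that approximate the points $d^l$. Take each column orthogonal to the spaces just listed, to the earlier columns, and to their images under all $A_i,A_i^*$. This is possible because the sequences defining $\mathcal W$ are weakly null.

Put $Z=T+tV$ and append its columns to $F$ in order. The orthogonality conditions give
$$Z^*S_iZ=T^*A_iT+t^2V^*S_iV. \tag{14}$$
For $i\in\mathcal I$, this is $D_i+O(\varepsilon)$. If $A_i$ is accretive, then so is $S_i$, and (14) has real part at least $cI$ for small $\varepsilon$. In both cases all leading sections of (14) have inverses of norm $O(1)$. In particular $Z$ is injective. By (3), all intermediate Schur complements have norm at most $K_i+CK_i^2$. This proves (a), once the $K_i$ are fixed.

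*The bound for $i\in\mathcal I$.* We have
$$S_iZ=t\Sigma_iV+O(1),\qquad Z^*S_i=tV^*\Sigma_i+O(1).$$
Substituting into (3) and using (13) gives
$$S_i(F^+)=\Sigma_i-\frac{\varepsilon}{K^2}\Sigma_i\Sigma_i^*\Sigma_i+O(\varepsilon^2K+\sqrt K).$$
The function $s-\varepsilon s^3/K^2$ is nonnegative and nondecreasing on $[0,K]$. Therefore
$$\|S_i(F^+)\|\le(1-\varepsilon)K+C(\varepsilon^2K+\sqrt K).$$
This is at most $K-1$ when $\varepsilon$ is small and $K$ is then large.

*The bound for accretive $A_i$.* Omit the index. By (3), for any $u$ we can write
$$r=S(F^+)u=Sv,\qquad v=u-Z\xi,\qquad Z^*r=0.$$
We have $P_Fr=0$, $Qr=QAv$ and $tV^*r=-T^*Qr$. Together with (13), these imply
$$\|r\|\le C\|v\|/t\le C(\|u\|+\|\xi\|)/t.$$

Let $H=\operatorname{Re}S\ge0$. Then $(Hv,v)=\operatorname{Re}(r,u)$, $\|HT\|\le C$ and $T^*HV=0$. The Cauchy–Schwarz inequality for $H$ gives
$$c\|\xi\|^2\le(HT\xi,T\xi)=(Hu,T\xi)-(Hv,T\xi)
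\le C\big(\|u\|+\sqrt{\|r\|\,\|u\|}\big)\|\xi\|.$$
Combining the two estimates yields $\|r\|\le Ct^{-2}\|u\|$. This bound does not involve $\|S(F)\|$, so (b) holds with $K_i=Ct^{-2}+M_i+1$.

*Approximation and dimension.* For $x\in G$, (13) gives $\|Z^*x\|\ge t\|x\|$, while $\|Z\|\le C$. The projection of $x$ onto $\operatorname{ran}Z$ therefore has norm at least $ct\|x\|$. Since $P_{F^\perp}E\subset G$, statement (c) follows. Statement (d) follows from $\dim G\le\dim E+2m\dim F$.

*Real scalars.* We arrange that the columns of $Z$ come in conjugate pairs. Solve (12) with right-hand sides $\Theta_i/2$. Use the points $d^l,\bar d^l$, the operators $Y_l,\bar Y_l$, and a real basis of $G$. Since the $\Theta_i$ are real, (13) is unchanged.

For each pair $z,\bar z$ of columns of $T$, we also need $(A_iz,\bar z)=O(\varepsilon)$. Take a weakly null sequence $z_\nu$ realizing $d^l$ along which all $(A_iz_\nu,\bar z_\nu)$ converge. Choose $\nu'=\nu'(\nu)$ so large that all cross terms tend to zero. The vectors $(z_\nu+\mathrm i z_{\nu'})/\sqrt2$ then still realize $d^l$, and for them the unwanted quantities tend to zero.

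Now replace each pair $\psi,\bar\psi$ of columns of $Z$ by $\sqrt2\operatorname{Re}\psi$ and $\sqrt2\operatorname{Im}\psi$. This unitary change of coordinates leaves $F^+$ unchanged and makes the intermediate spaces real. It turns $D_i$ into a block diagonal matrix with blocks
$$\begin{pmatrix}a&b\\-b&a\end{pmatrix},\qquad a=\operatorname{Re}d_i^l\ne0,\quad b=\pm\operatorname{Im}d_i^l.$$
Its leading sections still have uniformly bounded inverses, so (a) is preserved. $\square$

**Theorem 3.** *Let $B_1,\dots,B_m$ be weakly coercive. For real scalars, assume that none is essentially skew. There is an integer $\kappa$, depending on the forms, with the following property. For every orthonormal basis $(e_n)$ of $U$ there is an orthonormal basis $(\phi_n)$ such that the sequence*
$$F^n=\operatorname{span}\{\phi_1,\dots,\phi_n\},\qquad n=1,2,\dots,$$
*is stable for every $B_i$, and $e_1,\dots,e_n\in F^{\kappa n}$ for all $n$.*

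*Proof.* We work with the operators normalized in Section 5.1. Suppose that $\|S_i(F)\|\le K_i$ for all $i$, and let $E$ be finite-dimensional. Apply Lemma 6 $p$ times with this $E$, and call the result $\hat F$.

Every $x\in E'=(F+E)\ominus F$ satisfies $\operatorname{dist}(x,\hat F)\le\rho^p\|x\|$. The spaces $P_{\hat F}E'$ and $E'$ thus have equal dimension, and both lie in $F^\perp$. Rotating through their principal angles gives a unitary $O$, real in the real case, that fixes $F$ and satisfies
$$OP_{\hat F}E'=E',\qquad \|O-I\|\le2\rho^p.$$

Apply $O$ to the whole chain from $F$ to $\hat F$. This amounts to replacing $A_i$ by $O^*A_iO$. By (2) and Lemma 6(a), the discrete inverses along the chain are bounded independently of $p$. We can therefore fix $p$, independently of $E$ and $F$, so that the rotation changes each $\|S_i\|$ by at most one.

The rotated chain satisfies $\|S_i\|\le K_*+1$ throughout. Its last space contains $E$ and again satisfies $\|S_i\|\le K_i$. Its dimension is at most $C_2(\dim F+\dim E)$ for a fixed $C_2\ge1$.

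Choose an integer $a\ge2C_2$. Starting from $F=\{0\}$, repeat this procedure with $E=\operatorname{span}\{e_1,\dots,e_{a^j}\}$ for $j=0,1,\dots$. By induction, stage $j$ ends in dimension at most $a^{j+1}$. The resulting chain is dense and grows one dimension at a time, so it defines an orthonormal basis. It has the required inclusion with $\kappa=a^2$.

By (2), the chain is stable for the normalized operators. It is therefore stable for the original ones. $\square$

## 6. Applications

### 6.1. Optimization-based additive decomposition

Let $B=B_1+B_2$, and let $f\in U$ represent the load. For equal trial and test spaces, the solution procedure in [1, (29)–(31)] computes the virtual control $\theta$ and the state from
$$(A_{1,F}^{-1}+A_{2,F}^{-1})\theta=-A_{1,F}^{-1}P_Ff,\qquad u_F=-A_{2,F}^{-1}\theta. \tag{15}$$

**Corollary 1.** *Let $B$, $B_1$ and $B_2$ be weakly coercive and satisfy (i) or (ii) of Theorem 2. For every dense sequence $E^j$ there are spaces $F^j\supset E^j$, with $\dim F^j\le2\dim E^j+1$, such that for all large $j$:*

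*(a) procedure (15) is well defined and returns the Galerkin solution for $B$;*

*(b) $\|u-u_{F^j}\|\le C\operatorname{dist}(u,E^j)$;*

*(c) the operator on the left of (15) has condition number at most $C$.*

*Here $C$ is independent of $j$ and $u$. If neither (i) nor (ii) holds, no dense Galerkin sequence is stable for all three forms.*

*Proof.* Apply Theorem 2 to the three forms. Then use (1), (2) and the identity
$$A_{1,F}^{-1}+A_{2,F}^{-1}=A_{1,F}^{-1}A_FA_{2,F}^{-1}.\qquad\square$$

In particular, conjugate gradients on the normal equations of (15), taken in the inner product of $U$, converge at a rate independent of $j$. Each iteration uses one solve with each subproblem and one with each adjoint. By Remark 2, the parity condition disappears if the trial and test spaces may be enriched differently.

### 6.2. Sign-changing coefficients

Far fewer than $n$ additional functions are needed when the instability is confined to an interface. Let a bounded domain $\Omega\subset\mathbb R^d$ be partitioned into finitely many measurable regions. On real $H_0^1(\Omega)$, with norm $\|\nabla u\|_{L^2}$, consider
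$$B_i(u,v)=\int_\Omega a_i\nabla u\cdot\nabla v,\qquad 1\le|a_i|\le M,\qquad i=1,\dots,m,$$
where each $a_i$ has constant sign on each region. Analyses of standard finite elements for such forms impose symmetry conditions on the mesh near the interfaces; see [18].

**Corollary 2.** *Assume that these forms are weakly coercive. Let $E$ be any conforming finite element space, and suppose that all but $k$ of its basis functions vanish outside a single region each. Then there is a space $F\supset E$ with $\dim F=\dim E+k$ on which, for every $i$, the Galerkin solution for $B_i$ exists and satisfies*
$$\|u-u_F\|\le C\frac{m^2M^2}{\gamma_i}\operatorname{dist}(u,E)$$
*with an absolute constant $C$.*

*Proof.* Let $x$ lie in the span of the basis functions that vanish outside a single region. Multiply its part in each region by the sign of $a_i$ there. This produces $v\in E$ with $\|v\|=\|x\|$ and $B_i(x,v)\ge\|x\|^2$. Hence $\sigma_{k+1}(A_{i,E})\ge1$ and $\Lambda_i\le2M^2$. Apply Theorem 1(a) with equal weights, and then (2). $\square$

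For Lipschitz interfaces and Lagrange elements of fixed degree on quasi-uniform meshes, $k=O(h^{1-d})$. The added functions are then a fraction $O(h)$ of the unknowns.

## 7. Conclusions

A finite or countable family of weakly coercive forms has a common convergent Galerkin discretization unless the scalars are real and two essentially skew members have different parities. When such a discretization exists, it can be obtained from any dense sequence by passing from $n$ to at most $2n+1$ unknowns. Finite families without real essentially skew members even share a stable hierarchical basis. These results supply the discretization that the solver of [1] requires, and they identify the splittings for which no such Galerkin discretization exists.

The added functions are in general not locally supported, and we make no claim that they are cheap to compute. The dependence on $m$ is shown to be sharp only for the inf-sup bound with real symmetric forms. The constants in Theorem 3 depend on the particular forms. It remains open which differential operators allow a common enrichment by locally supported functions.
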